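# Augmented Lagrangian methods with a generic penalty exponent for infeasible semialgebraic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study augmented Lagrangian methods with the power penalty of exponent $\alpha>1$ on nonconvex problems that may be infeasible. The objective is continuous, and the constraints are continuous and semialgebraic on a compact semialgebraic set. We prove that, for every such problem and all but finitely many $\alpha$, the $\ell_\alpha$ infeasibility measure satisfies the growth inequality of a convex problem, up to a constant factor, near each local minimizer. No constraint qualification, second-order condition or perturbation of the data is needed. For these exponents, and for subproblems solved globally with vanishing errors, there are two consequences. First, on an infeasible problem, each limit point of the safeguarded method minimizes the objective on its connected component of the set of least infeasible points, and the violations approach a finite set at a sharp rate. Second, if the penalty growth factor is large enough, the method without safeguards minimizes the objective among the least infeasible points. This holds globally if the least violation vector is unique, and locally if the subproblems are restricted to a small neighborhood of a local minimizer of the measure. Both optimality conclusions can fail for the quadratic penalty.

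## 1 Introduction

Augmented Lagrangian methods replace a constrained problem by a sequence of subproblems with simple constraints. The usual choice is the quadratic Lagrangian of Hestenes [19], Powell [23] and Rockafellar [24] (PHR). It is the member $\alpha=2$ of the family of power Lagrangians, which belongs to the class of Kort and Bertsekas [6,20].

When the constraints are inconsistent, a method should return a point that violates them as little as possible and has the best objective value among such points. For convex problems the classical PHR method does this under mild assumptions. This was shown by Chiche and Gilbert [13] for quadratic programs, and by Dai and Zhang [14] and Andrews, Carpentier and Taylor [2] more generally. Behind these results lies a fact of convex geometry: the least violation vector is unique, and the infeasibility measure grows quadratically away from it.

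Much less is known without convexity. If the multipliers are bounded and the subproblems are solved globally, then the limit points minimize an infeasibility measure. This was proved in [9] for PHR, and in [7] with slowly growing bounds on the multipliers. Gonçalves, Melo and Prudente [18] treated the Kort–Bertsekas class and showed that, for the power Lagrangian, the measure is the $\ell_\alpha$ norm of the violation. The objective value at infeasible limit points was studied in [10]. Its optimality can be forced by discarding the multipliers, which leaves a penalty method [8, Chap. 5]. Rates of convergence to infeasible points have been obtained under second-order assumptions [3]. Some assumption is needed for PHR. In Sect. 5 we give a quadratically constrained problem on which the safeguarded method converges to the *worst* least infeasible point, and another on which the classical method fails for every constant penalty growth factor.

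In this paper, we show that the freedom to choose $\alpha$ can replace convexity and second-order assumptions. Our main result, Theorem 4, concerns continuous semialgebraic constraints on a compact semialgebraic set. It states that, for all but finitely many $\alpha$, the growth inequality of the convex case holds up to a constant near every local minimizer of the $\ell_\alpha$ measure. For these exponents, and with global solution of the subproblems, we obtain optimality and a rate of convergence for the safeguarded method (Theorem 6) and for the method without safeguards (Theorem 9). In Theorem 6, optimality is relative to a connected component of the least infeasible set. Theorem 9 needs a large penalty growth factor, and it is local unless the least violation vector is unique.

Known genericity theorems perturb the problem. Quadratic growth holds after a generic perturbation by a whole vector of parameters [17], and a constraint qualification holds after all but finitely many scalar shifts of the constraints [12]. Here the data are untouched and only one scalar of the method varies, which is too little for the usual argument by Sard's theorem. We use instead Ax's theorem on functional transcendence [4]. That theorem was applied to generic powers in [5]. It was recently used to show that Gaussian mixtures have finitely many critical points [1,22], an idea that [22] credits to Wang. Our use is different. We show that the exponent cannot be recovered algebraically from a critical point and its multipliers, whereas a failure of growth would make this possible.

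Section 2 introduces the problem and the Lagrangian. Section 3 proves the growth theorem, and Sect. 4 applies it to the two algorithms. Section 5 contains examples, and Sect. 6 closes with some remarks.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb R_+$ and $\mathbb R_{++}$ for the non-negative and the positive reals, and $y_+$ for the positive part of $y$. Powers, exponentials and logarithms of vectors are taken componentwise. For $\alpha>1$ we put
$$\alpha^*:=\frac{\alpha}{\alpha-1},\qquad \nu:=\frac{\alpha-1}{\max\{2,\alpha\}}.$$

## 2 Power Lagrangian function

We consider the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad x\in\Omega. \tag{1}$$
Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous, $g:\mathbb R^n\to\mathbb R^m$ is continuous and semialgebraic, and $\Omega$ is nonempty, compact and semialgebraic. The main example is that of polynomial constraints on a box. An equality is written as two inequalities.

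Given $\alpha>1$, let $\phi(r)=|r|^\alpha/\alpha$. The power Lagrangian, which is given by penalty (6) of [18], is
$$L(x,\lambda,\rho)=f(x)+\frac1\rho\sum_{i=1}^m W(\rho g_i(x),\lambda_i),\qquad W(r,t)=\min_{r'\ge r}\{tr'+\phi(r')\}, \tag{2}$$
where $\lambda\in\mathbb R^m_+$ and $\rho>0$. The derivative of $W$ with respect to $r$ is $W'(r,t)=(t+\phi'(r))_+$.

We call $v(x):=g(x)_+$ the *violation vector* of $x$. For $v,s\in\mathbb R^m_+$, let
$$\Phi(v):=\frac1\alpha\sum_{i=1}^m v_i^\alpha,\qquad D(v,s):=\Phi(v)-\Phi(s)-\langle s^{\alpha-1},v-s\rangle. \tag{3}$$
The Bregman distance $D(v,s)$ is positive unless $v=s$. The *infeasibility measure* is $F(x):=\Phi(v(x))$. We denote by $\Omega^*$ the set of its minimizers on $\Omega$, and by $S:=v(\Omega^*)$ the set of *least violation vectors*. The *problem of least violation* is
$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega^*. \tag{4}$$
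It coincides with (1) when (1) is feasible, and otherwise it may depend on $\alpha$. For $s\in\mathbb R_+^m$, we write $\Omega(s):=\{x\in\Omega: g(x)\le s\}$.

Let $\bar x$ be a local minimizer of $F$ on $\Omega$ and let $s=v(\bar x)$. The *growth inequality* with constant $c>0$ is
$$F(x)-F(\bar x)\ \ge\ c\,D(v(x),s). \tag{5}$$
If $\Omega$ and the $g_i$ are convex, it holds on $\Omega$ with $c=1$. It measures growth in terms of $v(x)$, so it does not require $\bar x$ to be isolated.

**Definition 1** The exponent $\alpha$ is *regular* if, for each local minimizer $\bar x$ of $F$ on $\Omega$, there is $c>0$ such that (5) holds for all $x\in\Omega$ near $\bar x$. Otherwise $\alpha$ is *exceptional*.

The next lemma collects the elementary estimates needed for the algorithms.

**Lemma 1** *Let $x\in\Omega$, $v=v(x)$, $\lambda\in\mathbb R_+^m$ and $\rho>0$.*

(i) *$L(x,\lambda,\rho)=f(x)+\langle\lambda,v\rangle+\rho^{\alpha-1}F(x)-e$, where $0\le e\le\rho^{-1}\sum_{i:\,g_i(x)<0}\lambda_i^{\alpha^*}$.*

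(ii) *Let $s\in\mathbb R^m_+$ and $I=\{i:s_i>0\}$. There is $K>0$, independent of $x$, such that*
$$\sum_{i\in I}\left[(v_i-s_i)^2+(v_i^{\alpha-1}-s_i^{\alpha-1})^2\right]+\sum_{j\notin I}v_j^\alpha\le K\,D(v,s).$$
*In particular, if $\rho_k\to\infty$ and $\rho_k^{\alpha-1}D(v(x^k),s)\to0$, then $\|v(x^k)-s\|=o(\rho_k^{-\nu})$.*

*Proof* For $r\ge0$ we have $W(r,t)=tr+\phi(r)$, and for $r<0$ we have $-t^{\alpha^*}/\alpha^*\le W(r,t)\le0$. This gives (i).

For (ii), note that $D$ is a sum over the coordinates. The term with $j\notin I$ is $v_j^\alpha/\alpha$. The term with $i\in I$ vanishes only at $v_i=s_i$, where its second derivative is positive. Since $v(\Omega)$ is bounded, the estimate follows. □

## 3 Growth of the infeasibility measure

In this section, we prove that only finitely many exponents are exceptional. We first recall the known results that are needed. A *Nash manifold* is a semialgebraic analytic submanifold of a Euclidean space. A set is *definable* if it is described by a first-order formula in real constants, $+$, $\cdot$, $<$ and $\exp$.

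**(T1)** Semialgebraic sets are preserved by first-order definitions and admit semialgebraic choice functions. Given finitely many semialgebraic subsets of, and maps on, a semialgebraic set, it has a finite partition into Nash manifolds that is compatible with the subsets and on whose pieces the maps are analytic. On a semialgebraic set of dimension $d$, any $d+1$ coordinates satisfy a nontrivial polynomial equation. See [11,16].

**(T2)** A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in a definable family. Definable choice functions exist, and a definable map on an interval is analytic outside a finite set. Each point in the closure of a definable set is the limit of a $C^1$ curve of finite length in the set. See [15,16,25].

**(T3)** Let $N(p,r)$ be a semialgebraic function of a parameter vector $p$ and of $r>0$. There is a finite set $Q\subset\mathbb Q$ such that, for each $p$, either $N(p,r)=0$ for small $r$, or $N(p,r)/r^{e}$ has a finite nonzero limit as $r\to0^+$ for some $e\in Q$. See [21, Proposition 5.2].

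**(T4)** (Ax [4, Theorem 3]) Let $u_1,\dots,u_R$ be real analytic functions on a connected open subset of a Euclidean space, and suppose that no nontrivial rational linear combination of them is constant. Then the transcendence degree of $\mathbb R(u_1,\dots,u_R,e^{u_1},\dots,e^{u_R})$ over $\mathbb R$ is at least $R$ plus the maximal rank of the Jacobian of $(u_1,\dots,u_R)$.

We study an analytic arc through a smallest semialgebraic set around it. Let $\zeta$ be an analytic map from an open interval $J$ to a Euclidean space. Among the semialgebraic sets that contain the image of some open subinterval, choose a set $Z$ of least dimension $d$, and replace $J$ by that subinterval.

Suppose that $Z$ is partitioned into finitely many Nash manifolds. A polynomial either vanishes identically along the arc or has isolated zeros on it, so one of the pieces contains a subarc. By minimality, this piece has dimension $d$. We call the passage to this piece and this subarc *shrinking*. After one shrinking, $Z$ is a Nash manifold, which we call an *envelope* of $\zeta$. Later shrinkings replace $Z$ by an open subset. By (T1), shrinking allows us to assume that:

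- a given semialgebraic condition that holds along the arc holds on all of $Z$;
- a given semialgebraic map on $Z$ is analytic, and is constant if it takes finitely many values.

The following lemma is a differential form of Ax's theorem.

**Lemma 2** *Let $u:J\to\mathbb R^l$ be a nonconstant analytic arc, and let $M$ be the smallest subspace of $\mathbb R^l$ defined over $\mathbb Q$ that contains $u'(t)$ for all $t$. Let $Z\subset\mathbb R^l\times\mathbb R^l_{++}$ be an envelope of $t\mapsto(u(t),e^{u(t)})$, with coordinates $(u,z)$. After shrinking, $u$ and $\log z$ map $Z$ into one coset of $M$, and the differential of*
$$\Psi:=\log z-u$$
*maps every tangent space of $Z$ onto $M$.*

*Proof* By analyticity, $M$ is unchanged when $J$ is shrunk. Fix $t_0\in J$. Since $M$ is given by linear equations with integer coefficients, the conditions $u\in u(t_0)+M$ and $\log z\in u(t_0)+M$ are semialgebraic. They hold along the arc, so we may assume that they hold on $Z$. Then $\Psi(Z)\subset M$.

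The components $dz_i/z_i-du_i$ of $d\Psi$ have rational functions as coefficients. Hence the rank of $d\Psi$ on the tangent spaces of $Z$ is a semialgebraic function, and we may assume that it is a constant $d'$. Then $Y=\Psi^{-1}(0)$ is an analytic manifold of dimension $d-d'$ that contains the arc. On $Y$ we have $z=e^u$, so $u$ is an immersion of $Y$.

Let $R=\dim M$, and choose $R$ coordinates $u_i$ that form a coordinate system on $M$. The remaining coordinates of $u$ are affine functions of these, so the Jacobian of the chosen ones has rank $d-d'$ on $Y$. By the minimality of $M$, no nontrivial rational combination of them is constant on a subarc. We apply (T4) in a connected chart of $Y$ containing a subarc. It shows that the coordinates $(u,z)$ generate a field of transcendence degree at least $R+d-d'$. Since $Y\subset Z$, this degree is at most $d$ by (T1). Therefore $d'\ge R$. □

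We now show that, along an arc of critical points, the exponent is not a semialgebraic function of the violations and their powers.

**Proposition 3** *Let $X$ be a Nash manifold, let $G:X\to\mathbb R^p_{++}$ be analytic and semialgebraic, and let $J\subset\,]1,\infty[$ be an open interval. Suppose that $x:J\to X$ is analytic and that $x(\alpha)$ is a critical point of $\sum_iG_i^\alpha$ on $X$ for each $\alpha\in J$. Put $s(\alpha)=G(x(\alpha))$ and $w(\alpha)=s(\alpha)^\alpha$. Then there is no semialgebraic function $H$ such that*
$$H(s(\alpha),w(\alpha))=\alpha\qquad\text{for all }\alpha\in J. \tag{6}$$

*Proof* Suppose that such an $H$ exists. Put $y(\alpha)=\log s(\alpha)$ and $u(\alpha)=(y(\alpha),\alpha y(\alpha))$. Then $e^u=(s,w)$, and $u$ is nonconstant by (6). Let $M\subset\mathbb R^p\times\mathbb R^p$, $Z$ and $\Psi$ be as in Lemma 2. We denote the coordinates on $Z$ by $(y,\tilde y,s,w)$ and put $\Theta=(\log s,\log w)$. Thus $\Psi=\Theta-(y,\tilde y)$, and $d\Theta$ takes values in $M$.

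After shrinking, $H=H(s,w)$ is defined and analytic on $Z$, the identity $\tilde y=Hy$ holds on $Z$, and $\Theta$ has constant rank. Since $H$ is constant on the fibers of $\Theta$, every tangent vector $\xi$ of $Z$ satisfies
$$d\Theta(\xi)=0\ \Longrightarrow\ dH(\xi)=0. \tag{7}$$

The condition "there is $x\in X$ with $G(x)=s$ and $\sum_iw_i\,dG_i(x)/G_i(x)=0$" is semialgebraic and holds along the arc. After shrinking, it holds on $Z$, with $x$ chosen as an analytic function on $Z$. Pulling back by this function gives $\sum_iw_i\,d\log s_i=0$ on $Z$. Taking the exterior derivative, we obtain
$$\sum_{i=1}^p w_i\;d\log s_i\wedge d\log w_i=0\qquad\text{on }Z. \tag{8}$$
We shall find two tangent vectors on which this form is positive.

For $t\in\mathbb R$, let $M_t=\{\eta\in\mathbb R^p:(\eta,t\eta)\in M\}$. This is the kernel of a matrix depending affinely on $t$, so its dimension is constant outside a finite set. Fix $\alpha\in J$ outside that set. We work at the corresponding point of the arc, and put $\pi(a,b)=b-\alpha a$ for $(a,b)\in\mathbb R^p\times\mathbb R^p$. The velocity $\xi_0$ of the arc satisfies $d\Psi(\xi_0)=0$ and $dH(\xi_0)=1$.

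We claim that for every $\mu\in M$ there is a tangent vector $\xi$ such that
$$dH(\xi)=0\qquad\text{and}\qquad\pi(d\Theta(\xi))=\pi(\mu). \tag{9}$$
Indeed, Lemma 2 gives $\xi$ with $d\Psi(\xi)=\mu$. Subtracting a multiple of $\xi_0$, we may assume that $dH(\xi)=0$. Then $\tilde y=Hy$ gives $d\tilde y(\xi)=\alpha\,dy(\xi)$. Hence $\pi(d\Theta(\xi))=\pi(d\Psi(\xi))$, which proves the claim.

Apply (9) with $\mu=d\Theta(\xi_0)$, and let $\xi_1=\xi_0-\xi$. Then $\pi(d\Theta(\xi_1))=0$, that is,
$$d\Theta(\xi_1)=(\eta,\alpha\eta)\qquad\text{for some }\eta\in M_\alpha.$$
Since $dH(\xi_1)=1$, (7) shows that $\eta\ne0$.

As $\dim M_t$ is constant near $\alpha$, there is a smooth map $t\mapsto\eta(t)\in M_t$ with $\eta(\alpha)=\eta$. Differentiating $(\eta(t),t\eta(t))\in M$ at $t=\alpha$ gives
$$\mu:=\big(\eta'(\alpha),\ \eta+\alpha\eta'(\alpha)\big)\in M,\qquad\pi(\mu)=\eta.$$
By (9), there is a tangent vector $\xi_2$ with $d\Theta(\xi_2)=(a,b)$ and $b-\alpha a=\eta$. The value of the form (8) on $(\xi_1,\xi_2)$ is
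$$\sum_{i=1}^pw_i(\eta_ib_i-\alpha\eta_ia_i)=\sum_{i=1}^pw_i\eta_i^2>0,$$
which is a contradiction. □

We can now prove the main result. The idea is that, where growth fails, $\alpha-1$ equals a curvature of the set of violation vectors, and this curvature can be defined semialgebraically.

**Theorem 4** *Let $g$ be continuous and semialgebraic, and let $\Omega$ be compact and semialgebraic. Then all but finitely many exponents $\alpha>1$ are regular.*

*Proof* The set of exceptional exponents is definable. Suppose that it is infinite. By (T2), it contains an open interval $J$.

Partition $\Omega$ into finitely many Nash manifolds on each of which $v$ is analytic and the set $\{i:v_i>0\}$ is constant. By (T2), after reducing $J$, there are a piece $X$ and an analytic arc $\bar x:J\to X$ with the following property: $\bar x(\alpha)$ is a local minimizer for the exponent $\alpha$, and (5) fails near it for every $c>0$. Let $I$ be the set of indices with $v_i>0$ on $X$. It is nonempty, because for $s=0$ (5) holds with $c=1$. Put $G=(v_i)_{i\in I}$. Then $\bar x(\alpha)$ is a critical point of $\sum_{i\in I}G_i^\alpha$ on $X$. Define $s(\alpha)$ and $w(\alpha)$ as in Proposition 3.

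*Step 1: a semialgebraic curvature.* For $z\in X$, $w\in\mathbb R^I_{++}$ and $x\in\Omega$, put $h_i=v_i(x)/v_i(z)-1$ for $i\in I$, and
$$A=\sum_{i\in I}w_ih_i,\qquad B=\frac12\sum_{i\in I}w_ih_i^2,\qquad C=\sum_{j\notin I}v_j(x).$$
These are semialgebraic functions of $(x,z,w)$. If $w=G(z)^\alpha$ and $D=D(v(x),v(z))$, then (3) and Taylor's formula give
$$F(x)-F(z)=A+D,\qquad D=(\alpha-1+o(1))B+\frac1\alpha\sum_{j\notin I}v_j(x)^\alpha\quad\text{as }x\to z. \tag{10}$$
Moreover, $m^{1-\alpha}C^\alpha\le\sum_{j\notin I}v_j(x)^\alpha\le C^\alpha$.

For $t\ge0$ and $\delta,r>0$, let
$$N(z,w,t,\delta;r)=\max\{-A-tB:\ x\in\Omega,\ \|x-z\|\le\delta,\ C\le r\}.$$
This function is semialgebraic, and it is non-negative because $x=z$ is admissible. Let $Q$ be the finite set given by (T3). After reducing $J$, we may fix a rational number $q$ such that
$$\alpha<q\quad\text{and}\quad[\alpha,q]\cap Q=\emptyset\qquad\text{for all }\alpha\in J. \tag{11}$$
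Define
$$\kappa(z,w)=\inf\{t\ge0:\ A+tB+C^q\ge0\text{ for all }x\in\Omega\text{ near }z\}\in[0,\infty].$$
The function $\kappa$ is semialgebraic and does not depend on $\alpha\in J$.

*Step 2: if $\alpha\in J$, $z\in X$ is a local minimizer of $F$ on $\Omega$ and $w=G(z)^\alpha$, then $\kappa(z,w)\le\alpha-1$.*

Let $t>\alpha-1$. By (10), there is $\delta>0$ such that
$$0\le A+D\le A+tB+C^\alpha\qquad\text{for }x\in\Omega,\ \|x-z\|\le\delta. \tag{12}$$
Hence $0\le N(z,w,t,\delta;r)\le r^\alpha$. By (T3), this function of $r$ either vanishes for small $r$, or has exact order $r^e$ with $e\in Q$ and $e\ge\alpha$. In the second case $e>q$ by (11). In both cases $N\le r^q$ for small $r>0$. Taking $r=C$, we get $A+tB+C^q\ge0$ for all $x$ near $z$ with $C>0$. For $C=0$ the same inequality is given by (12). Thus $\kappa(z,w)\le t$.

*Step 3: if, in addition, $\kappa(z,w)<\alpha-1$, then (5) holds near $z$.*

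Choose $t<\alpha-1$ such that $A\ge-tB-C^q$ near $z$. By (10),
$$F(x)-F(z)\ge(\alpha-1-t+o(1))B+\frac1\alpha\sum_{j\notin I}v_j(x)^\alpha-C^q.$$
Since $q>\alpha$, the term $C^q$ is at most half of the preceding term when $x$ is near $z$. By (10), the right-hand side is then at least $cD$ for some $c>0$.

*Step 4: conclusion.* By Steps 2 and 3,
$$\kappa(\bar x(\alpha),w(\alpha))=\alpha-1\qquad\text{for all }\alpha\in J.$$
Every $z\in X$ close to $\bar x(\alpha)$ with $G(z)=s(\alpha)$ has the same value of $F$, so it is also a local minimizer. By Step 2, it satisfies $\kappa(z,w(\alpha))\le\alpha-1$. Therefore
$$\alpha-1\in T(s(\alpha),w(\alpha)),$$
where $T(s,w)$ is the set of finite values that $\kappa(\cdot,w)$ takes at its local maximizers on the fiber $\{z\in X:G(z)=s\}$.

Each element of $T(s,w)$ is the maximum of $\kappa(\cdot,w)$ over the part of the fiber in some ball with rational center and radius. Hence $T(s,w)$ is countable. These sets form a semialgebraic family, so they are finite and their sizes are bounded. Let $T_j(s,w)$ be the $j$-th smallest element, where it exists. Each $T_j$ is a semialgebraic function, and for some $j$ we have $\alpha=1+T_j(s(\alpha),w(\alpha))$ on a subinterval of $J$. This contradicts Proposition 3. □

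**Remark 1** For polynomial constraints on a box, the exceptional sets form a definable family once $n$, $m$ and the degree are fixed. By (T2), the number of exceptional exponents is bounded in terms of these three numbers. Also, every $\alpha$ outside a countable set is regular *simultaneously* for all polynomial constraints with rational coefficients on boxes with rational vertices.

Next, we give the global form of the growth inequality.

**Corollary 5** *Let $\alpha$ be regular. Then $S$ is finite, and $\Omega^*$ is the disjoint union of the compact sets $\Omega(s)$, $s\in S$. Moreover, there is $c>0$ such that*
$$F(x)-\min_\Omega F\ \ge\ c\,\min_{s\in S}D(v(x),s)\qquad\text{for all }x\in\Omega. \tag{13}$$

*Proof* Cover the compact set $\Omega^*$ by finitely many relatively open subsets of $\Omega$, on each of which (5) holds for some $\bar x\in\Omega^*$. A point of $\Omega^*$ in such a set has $D(v(x),v(\bar x))=0$, so $S$ is finite. Outside the union of these sets, $F-\min_\Omega F$ is bounded below by a positive number and $D$ is bounded. This proves (13). Finally, if $s\in S$ and $x\in\Omega(s)$, then $v(x)\le s$ and $\Phi(v(x))\ge\Phi(s)$, so $v(x)=s$. □

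## 4 Algorithms

In this section, we apply Theorem 4 to the method with safeguards and then to the classical method. In both, the tolerances satisfy $\varepsilon_k\ge0$ and $\varepsilon_k\to0$. We write
$$v^k=v(x^k),\qquad R_k=\rho_k^{\alpha-1},\qquad\hat\lambda_i^k=W'(\rho_kg_i(x^k),\lambda_i^k).$$

When its safeguard is constant, the first algorithm is Algorithm 1 of [18]. Following [7], we also allow the safeguard to grow.

**Algorithm 1** Let $\gamma>1$, $0<\tau<1$, $\rho_1>0$ and $\lambda^1\in\mathbb R^m_+$. Let $\lambda_{\max}(\rho)\ge0$ satisfy $\lambda_{\max}(\rho)=o(\rho^\nu)$ as $\rho\to\infty$. Set $k\leftarrow1$.

Step 1. **(Subproblem)** Find $x^k\in\Omega$ with $L(x^k,\lambda^k,\rho_k)\le L(z,\lambda^k,\rho_k)+\varepsilon_k$ for all $z\in\Omega$.

Step 2. **(Penalty parameter)** Let $\sigma_k=\|\hat\lambda^k-\lambda^k\|_\infty$. If $k=1$ or $\sigma_k\le\tau\sigma_{k-1}$, take $\rho_{k+1}=\rho_k$. Otherwise take $\rho_{k+1}=\gamma\rho_k$.

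Step 3. **(Multipliers)** Choose any $\lambda^{k+1}\in[0,\lambda_{\max}(\rho_{k+1})]^m$. Increase $k$ by one and return to Step 1.

If (1) is infeasible, then $\sigma_k\ge(\rho_1\min_\Omega\|v\|_\infty)^{\alpha-1}>0$. The test in Step 2 then fails infinitely often, so $\rho_k\to\infty$. By Lemma 1(i), every point $z$ admissible in the subproblem satisfies
$$f(x^k)+R_k\big[F(x^k)-F(z)\big]+\langle\lambda^k,v^k-v(z)\rangle\le f(z)+\varepsilon_k+\frac1{\rho_k}\sum_{i:\,g_i(x^k)<0}(\lambda_i^k)^{\alpha^*}. \tag{14}$$

**Theorem 6** *Suppose that problem (1) is infeasible and that $\alpha$ is regular. Let $\{x^k\}$ be generated by* Algorithm 1. *Then*
$$\operatorname{dist}(v^k,S)=o(\rho_k^{-\nu}).$$
*Every limit point $x^*$ belongs to $\Omega^*$ and minimizes $f$ on $\Omega(v(x^*))$. In particular, $x^*$ is a local solution of (4) and minimizes $f$ on its connected component of $\Omega^*$. If $S$ has one element, then $x^*$ is a global solution of (4).*

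*Proof* For $s\in S$, let $f^*(s)$ be the minimum of $f$ on $\Omega(s)$. Let $s^k\in S$ attain the minimum in (13) at $x^k$, and put $D_k=D(v^k,s^k)$. The terms of $\langle\lambda^k,v^k-s^k\rangle$ with $s_j^k=0$ are non-negative. Since $S$ is finite, Lemma 1(ii) gives constants $K$ and $K'$ such that
$$\langle\lambda^k,v^k-s^k\rangle\ge-K\|\lambda^k\|D_k^{1/2}\ge-\frac c2R_kD_k-K'\frac{\|\lambda^k\|^2}{R_k}.$$
As $\|\lambda^k\|=o(\rho_k^\nu)$, both $\|\lambda^k\|^2/R_k$ and $\|\lambda^k\|^{\alpha^*}/\rho_k$ tend to zero. In (14), let $z$ minimize $f$ on $\Omega(s^k)$. Using (13), we obtain
$$f(x^k)+\frac c2R_kD_k\le f^*(s^k)+o(1). \tag{15}$$
Thus $R_kD_k$ is bounded and $v^k-s^k\to0$.

Consider a subsequence along which $x^k\to x^*$. Since $S$ is finite, $s^k=v(x^*)$ for all large $k$ in the subsequence. Hence $x^*\in\Omega^*$ and $f(x^*)\ge f^*(v(x^*))$. By (15), equality holds and $R_kD_k\to0$ along the subsequence. As $\Omega$ is compact, $R_kD_k\to0$ along the whole sequence, and Lemma 1(ii) gives the rate. The remaining assertions hold because each $\Omega(s)$, $s\in S$, is open and closed in $\Omega^*$. □

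In practice the subproblems are often solved only to approximate stationarity. The rate persists at the limit points that are local minimizers of the infeasibility measure.

**Proposition 7** *Suppose that (1) is infeasible, $\alpha$ is regular, $f$ and $g$ are continuously differentiable, and $\Omega$ is convex with normal cone $N_\Omega$. Run* Algorithm 1 *with a constant safeguard, requiring in Step 1 only that $x^k\in\Omega$ and*
$$\operatorname{dist}\big(-\nabla_xL(x^k,\lambda^k,\rho_k),N_\Omega(x^k)\big)\le\varepsilon_k.$$
*If a subsequence converges to a local minimizer $\bar x$ of $F$ on $\Omega$, then $\|v^k-v(\bar x)\|=o(\rho_k^{-\nu})$ along it.*

*Proof* As before, $\rho_k\to\infty$. Let $r(x)=\operatorname{dist}(-\nabla F(x),N_\Omega(x))$. Since $0\le\hat\lambda_i^k-R_k(v_i^k)^{\alpha-1}\le\lambda_i^k$, we have $r(x^k)=O(1/R_k)$. By (5) and Lemma 1(ii), it suffices to prove a weak form of the Łojasiewicz inequality: for each $\epsilon>0$,
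$$F(x)-F(\bar x)\le\epsilon\,r(x)\qquad\text{for all }x\in\Omega\text{ near }\bar x.$$
If this fails, (T2) gives a $C^1$ curve $x(t)$ of finite length in $\Omega$, tending to $\bar x$, on which $F-F(\bar x)>\epsilon r$. Its velocity is orthogonal to $N_\Omega(x(t))$, so
$$\Big|\frac{d}{dt}\log\big(F(x(t))-F(\bar x)\big)\Big|\le\frac{\|x'(t)\|}{\epsilon}.$$
The logarithm is therefore bounded along the curve, although it tends to $-\infty$. This is a contradiction. □

We now remove the safeguards. On an infeasible problem with a constant growth factor, the multiplier term is then as large as the penalty term, and the method is no longer a small perturbation of a penalty method. As in the local theory of [6], we allow the subproblems to be restricted to a subset $U$ of $\Omega$.

**Algorithm 2** Let $U\subset\Omega$ be nonempty and compact, $\rho_1>0$ and $\lambda^1\in\mathbb R^m_+$. Let $\gamma_k>1$ for all $k$. Set $k\leftarrow1$.

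Step 1. **(Subproblem)** Find $x^k\in U$ with $L(x^k,\lambda^k,\rho_k)\le L(z,\lambda^k,\rho_k)+\varepsilon_k$ for all $z\in U$.

Step 2. **(Updates)** Take $\rho_{k+1}=\gamma_k\rho_k$ and $\lambda^{k+1}=\hat\lambda^k$. Increase $k$ by one and return to Step 1.

The next result shows that the growth inequality is exactly what this method needs in order to converge with some constant growth factor.

**Proposition 8** *Let $\bar x\in U$ and $s=v(\bar x)$, and let $f^*$ be the minimum of $f$ on $U\cap\Omega(s)$.*

(i) *Suppose that (5) holds on $U$ for some $c>0$. Then there is $\bar\gamma>1$, independent of $f$, $\lambda^1$ and $\rho_1$, such that every sequence generated by* Algorithm 2 *with $\gamma_k\ge\bar\gamma$ for large $k$ satisfies*
$$f(x^k)\to f^*\qquad\text{and}\qquad\|v^k-s\|=o(\rho_k^{-\nu}).$$

(ii) *Conversely, suppose that $\gamma_k=\gamma$ for all $k$ and that $v^k\to s$ for some sequence generated by* Algorithm 2. *Then (5) holds on $U$ with $c=\gamma^{1-\alpha}$.*

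*Proof* Put $I=\{i:s_i>0\}$, $D_k=D(v^k,s)$, $\theta_k=\gamma_k^{1-\alpha}=R_k/R_{k+1}$ and $\mu^k=\lambda^k/R_k$. Step 2 gives
$$0\le\mu_i^{k+1}\le\theta_k\big(\mu_i^k+(v_i^k)^{\alpha-1}\big), \tag{16}$$
with equality on the right if $g_i(x^k)\ge0$. Dividing (14) by $R_k$, we get, for all $z\in U$,
$$F(x^k)-F(z)+\langle\mu^k,v^k-v(z)\rangle\le\frac{f(z)-f(x^k)+\varepsilon_k}{R_k}+\sum_{i:\,g_i(x^k)<0}(\mu_i^k)^{\alpha^*}. \tag{17}$$

(i) Discarding finitely many iterations, we may assume that $\theta_k\le\theta:=\bar\gamma^{1-\alpha}\le1/2$ for all $k$. We shall require $\theta$ to be small. The letter $K$ denotes constants that depend only on $g$, $\Omega$, $s$, $\alpha$ and $c$. In (17), let $z$ minimize $f$ on $U\cap\Omega(s)$. By (5), $v(z)=s$.

By (16), $\limsup_k\|\mu^k\|\le K\theta$. Then (5) and (17) give $\limsup_kD_k\le K\theta$. If $\theta$ is small, it follows that $g_i(x^k)>0$ for all $i\in I$ and all large $k$. We consider only such $k$.

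Define $a_1=0$ and $a_{k+1}=\theta_k(a_k+1)$, so that $0\le a_k\le2\theta$. Let
$$E_k=\sum_{i\in I}\big(\mu_i^k-a_ks_i^{\alpha-1}\big)^2+\sum_{j\notin I}(\mu_j^k)^{\alpha^*}.$$
For $i\in I$, (16) gives
$$\mu_i^{k+1}-a_{k+1}s_i^{\alpha-1}=\theta_k\Big[\big(\mu_i^k-a_ks_i^{\alpha-1}\big)+\big((v_i^k)^{\alpha-1}-s_i^{\alpha-1}\big)\Big].$$
Let $\beta=\min\{2,\alpha^*\}>1$. Using this identity, (16) for $j\notin I$, and Lemma 1(ii), we obtain $E_{k+1}\le K\theta_k^\beta(E_k+D_k)$. Hence
$$R_{k+1}E_{k+1}\le K\theta^{\beta-1}(R_kE_k+R_kD_k). \tag{18}$$

Next, $\langle s^{\alpha-1},v^k-s\rangle=F(x^k)-F(\bar x)-D_k\ge-D_k$. Therefore, if $\theta\le c/8$,
$$\langle\mu^k,v^k-s\rangle\ge-a_kD_k-K(E_kD_k)^{1/2}\ge-\frac c2D_k-KE_k.$$
The last sum in (17) involves only indices outside $I$, so it is at most $E_k$. Thus (5) and (17) yield
$$f(x^k)+\frac c2R_kD_k\le f^*+\varepsilon_k+KR_kE_k. \tag{19}$$
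Put $\delta_k=(f^*-f(x^k))_++\varepsilon_k$. If $\theta$ is small, (18) and (19) imply
$$R_{k+1}E_{k+1}\le\tfrac12R_kE_k+\delta_k. \tag{20}$$

Since $\delta_k$ is bounded, so is $R_kE_k$, and by (19) so is $R_kD_k$. Hence $v^k\to s$, and every limit point of $\{x^k\}$ lies in $U\cap\Omega(s)$. This gives $\liminf_kf(x^k)\ge f^*$, that is, $\delta_k\to0$. Now (20) shows that $R_kE_k\to0$. By (19), $f(x^k)\to f^*$ and $R_kD_k\to0$, and Lemma 1(ii) gives the rate.

(ii) Let $\theta=\gamma^{1-\alpha}$. Since $v^k\to s$, (16) shows that $\mu^k\to\frac{\theta}{1-\theta}s^{\alpha-1}$. For large $k$, the last sum in (17) involves only indices outside $I$, so it tends to zero. Passing to the limit in (17), we get, for all $z\in U$,
$$F(z)-F(\bar x)+\frac\theta{1-\theta}\langle s^{\alpha-1},v(z)-s\rangle\ge0.$$
By (3), this is the inequality $F(z)-F(\bar x)\ge\theta D(v(z),s)$. □

We can now state the convergence theorem for the classical method. By Theorem 4, it applies to all but finitely many exponents, whether or not (1) is feasible.

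**Theorem 9** *Let $\alpha$ be regular, and suppose that one of the following holds:*

(a) *$S=\{s\}$ and $U=\Omega$;*

(b) *$\bar x$ is a local minimizer of $F$ on $\Omega$, $s=v(\bar x)$, and $U$ is the intersection of $\Omega$ with a sufficiently small closed ball centered at $\bar x$.*

*Then there is $\bar\gamma>1$ with the following property. For any $\lambda^1$ and $\rho_1$, if $\gamma_k\ge\bar\gamma$ for large $k$, then the sequence generated by* Algorithm 2 *satisfies $\|v^k-s\|=o(\rho_k^{-\nu})$, and each of its limit points minimizes $f$ among the minimizers of $F$ on $U$.*

*In case* (a), *the limit points are therefore global solutions of (4). In case* (b), *if $\bar x$ is also a strict local minimizer of $f$ on $\Omega(s)$, then $x^k\to\bar x$.*

*Proof* Inequality (5) holds on $U$, by Corollary 5 in case (a) and by Definition 1 in case (b). The set of minimizers of $F$ on $U$ is then $U\cap\Omega(s)$, and Proposition 8(i) applies. For the last assertion, take the ball so small that $\bar x$ is the only minimizer of $f$ on $U\cap\Omega(s)$. □

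**Remark 2** By Corollary 5, $S$ has one element whenever $\alpha$ is regular and $\Omega^*$ is connected. The threshold $\bar\gamma$ depends on the constraints, but it need not be known if one takes $\gamma_k\to\infty$, however slowly.

## 5 Examples

The examples of this section are worked out exactly. They show that exceptional exponents occur and that the rate is sharp.

### 5.1 Exceptional exponents

**Example 1** Let $\Omega=[0,1/2]$ and $g(x)=(1+x,\ 1-x-bx^2)$ with $b>0$. As $x\to0$,
$$\alpha F(x)=2+\alpha(\alpha-1-b)x^2+\alpha(\alpha-1)b\,x^3+O(x^4).$$
For $\alpha=1+b$, the point $0$ is a local minimizer with cubic growth, while $D(v(x),v(0))$ has order $x^2$. Thus every exponent is exceptional for some problem with quadratic constraints.

Take $b=1$ and $\alpha=2$. Then $F(x)=1+x^3+x^4/2$, so $\Omega^*=\{0\}$. By Proposition 8(ii), the classical PHR method with $U=\Omega$ does not converge to $0$, whatever the objective, the starting values and the constant factor $\gamma$.

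For the same data and any $\alpha>2$, the power mean inequality again gives $\Omega^*=\{0\}$, and the expansion gives (5). By Proposition 8(i), the method converges to $0$ for all large $\gamma$.

**Example 2** Let $\Omega=[1,3/2]\times[1/2,1]$, $f(x)=-x_1-x_2$ and
$$g(x)=\big(x_1,\ x_2,\ 2-\|x\|^2/2\big).$$
For $\alpha=2$ we have $2F(x)=3+(\|x\|^2-2)^2/4$. Hence $\Omega^*$ is the arc of the circle $\|x\|^2=2$ from $(1,1)$ to $(\sqrt7/2,1/2)$, and $f$ increases strictly along it.

Run Algorithm 1 with a constant safeguard $\lambda_{\max}>1$ and the usual rule $\lambda_i^{k+1}=\min\{\hat\lambda_i^k,\lambda_{\max}\}$. Since all $g_i\ge3/8$ on $\Omega$, the multipliers are eventually equal to $\lambda_{\max}$. By (14), the limit points lie in $\Omega^*$ and minimize there the function
$$f+\lambda_{\max}(g_1+g_2+g_3)=(\lambda_{\max}-1)(x_1+x_2)+\lambda_{\max}.$$
So the safeguarded PHR method converges to $(\sqrt7/2,1/2)$, the unique *maximizer* of $f$ on the connected set $\Omega^*$.

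### 5.2 Sharpness of the rate

**Example 3** Let $\Omega=[0,1/2]$ and $f(x)=-x$. For a positive integer $d$, consider
$$g(x)=(1+x^d,\ 1-x^d)\qquad\text{or}\qquad g(x)=(1,\ x^d).$$
In both cases $0$ is the only local minimizer of $F$, and (5) holds with $c=1$. Hence every exponent is regular.

Run Algorithm 1 with $\lambda^k=0$ and $\varepsilon_k=0$. Then $R_kF'(x^k)=1$ for large $k$, and $F'(x)$ has exact order $x^{2d-1}$ or $x^{\alpha d-1}$, respectively. Therefore $\|v^k-v(0)\|$ has exact order
$$\rho_k^{-(\alpha-1)d/(2d-1)}\qquad\text{or}\qquad\rho_k^{-(\alpha-1)d/(\alpha d-1)}.$$
Letting $d\to\infty$ shows that $\nu$ cannot be increased in Theorem 6.

### 5.3 Kissing problems

The infeasible test problems of [18] ask for more non-overlapping spheres around a central sphere than the kissing number allows. Their constraint functions are invariant under rotations, so configurations in the interior of the box cannot be expected to be isolated minimizers. The constraints are polynomials with integer coefficients on the box $[-1,1]^n$. By Remark 1, every $\alpha$ outside a countable set is regular for all these problems at once. For such an $\alpha$, Theorem 6 applies to every infeasible instance, in every dimension.

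## 6 Conclusions

We proved that, for continuous semialgebraic constraints on a compact semialgebraic set and all but finitely many $\alpha$, the $\ell_\alpha$ infeasibility measure grows near its local minimizers as in the convex case, up to a constant. For these exponents, and with global solution of the subproblems, the power Lagrangian methods minimize the objective among least infeasible points without discarding the multipliers. With safeguards this holds on the connected component of each limit point. Without safeguards it holds for large growth factors, locally in general and globally when the least violation vector is unique.

The proof is not effective. It gives no way to list the exceptional exponents of a given problem or to estimate the constants $c$ and $\bar\gamma$. It would also be useful to know whether Theorem 9 extends to subproblems solved only to approximate stationarity.
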